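# Locality Without Correlation Decay in Randomly Wired Probabilistic Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic dependency graph (PDG) reconciles conflicting conditional distributions by minimizing a score over all joint distributions. We show that, in a large, sparse, randomly wired PDG, the outcome of this global optimization is local. Take any collection of variables and arcs with bounded degrees and value sets, probabilities bounded away from zero, and weights with $\beta\le1$ and $\beta-\gamma\alpha$ bounded below by a positive constant. This covers the standard $\gamma\to0$ semantics. Connect the pieces at random. With exponentially high probability, one lookup table on radius-$r$ neighborhoods gives the optimal conditional distributions along the arcs, with average squared error $O(\sqrt{\log r/r})$. The interactions need not be weak, and the PDG need not be consistent. The table depends on the collection but not on the wiring; we do not give an efficient way to find it. The conclusion fails at $\beta=\gamma\alpha$, where PDGs become factor graphs, and the same approximation task is NP-hard for worst-case wirings. The proof rests on a general theorem: on a bounded-degree random graph, every bounded, isomorphism-invariant labeling that is stable under rewiring is close to a local one.

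## 1 Introduction

How much of a probabilistic dependency graph must one read to know what it says about a given arc?

Richardson and Halpern (2021) introduced PDGs as a way of pooling conditional probability distributions (cpds) that may contradict one another. A PDG can be assembled one cpd at a time, but its meaning comes from an optimization over all joint distributions. They named inference and the response to new information as the main open issues. Richardson, Halpern, and De Sa (2023) later gave a polynomial-time algorithm for bounded treewidth.

At large treewidth, one might expect PDGs to behave at least as badly as the factor graphs they generalize. We show that in one important respect they behave much better. Two examples describe the phenomenon.

**Example 1 (conflicting studies).** A registry holds $6n$ studies of $n$ binary traits. Each study concerns two traits, each trait appears in twelve studies, and the pairing is otherwise random. According to a fair coin, each study reports either that its traits agree with probability $.95$ or that they disagree with probability $.95$. Almost every study has a tree for its neighborhood, and so conflicts with nothing nearby. Yet with high probability no setting of the traits satisfies more than three quarters of the reported relations. What should we believe about a particular pair?

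Suppose that we multiply the reports to form a factor graph. Then, in expectation, at least half of the reported relations keep probability at least $.95$, while the average falls to $.75$ or less. No neighborhood of fixed radius tells us which relations are favored.

Now regard the same reports as a PDG. Almost every relation is revised to nearly the same probability, namely the largest fraction of the relations that can hold together. So the answer is local, in the strongest sense. It is not, however, the answer obtained by solving the neighborhood, which would leave the probability at $.95$. (These claims are proved as Theorem 4.1.) □

**Example 2 (feedback).** In a model of gene regulation, each gene has a cpd given two randomly assigned regulators, and itself regulates two genes. An assay supplies a separate distribution for each gene. The model has cycles, the cpds and assays conflict, and no two cpds need be alike. Unlike Example 1, there is no symmetry to suggest an answer. Nevertheless, if the entries are bounded away from zero and the confidences are comparable, the PDG's distribution for a typical gene is determined by its radius-$r$ neighborhood, up to squared error $O(1/r)$. □

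Our main result, Theorem 3.3, shows that this is the general situation for large, randomly wired PDGs of bounded degree with probabilities bounded away from zero. The one further condition is that the *local regularization* term of the PDG score has a coefficient bounded away from zero. Richardson and Halpern identified this term as the difference between their score and the free energy of a factor graph.

The argument has two steps. First, local regularization limits the total effect of editing a few arcs, in a PDG of any shape. This is a short convexity argument. Second, on a random graph, that kind of stability forces locality. The second step is the main technical contribution, and makes no reference to PDG semantics.

## 2 Syntax

We use the hypergraph presentation of PDGs (Richardson, Halpern, and De Sa 2023).

**Definition 2.1.** A *PDG* $\mathcal M$ consists of finitely many finite-valued variables and $N$ arcs. An arc $a$ has a tuple $S_a$ of source variables, a nonempty tuple $T_a$ of target variables, a cpd $p_a(T_a\mid S_a)$, and weights $\alpha_a\ge0$ and $\beta_a>0$. It is *unconditional* if $S_a$ is empty. □

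A variable may occur more than once in an arc. Throughout, each variable has at most $q$ values, and $S_a$ and $T_a$ have total length at most $k$. We set $Q=q^k$.

To describe random PDGs, we separate the pieces from the way that they are connected.

**Definition 2.2.** A *kit* consists of variables and unattached arcs. Each variable has one or more *sockets*. Each arc has its cpd, its weights, and one *port* for each position of its source and target tuples. Every port and socket has a *sort*, which determines its value set, and each sort has as many ports as sockets. The kit has *degree at most $\Delta$* if there are at most $\Delta$ sorts and every variable has at most $\Delta$ sockets.

A *wiring* is a sort-preserving bijection $\pi$ from ports to sockets. It determines a PDG $\mathcal M_\pi$. A *switch* replaces $\pi$ by $\pi\circ(e\;g)$, where $e$ and $g$ are ports of the same sort. □

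We write $m$ for the number of ports, so $N\le m\le kN$. A *random wiring* is a uniformly chosen one. This is the configuration model (Bollobás 1980) with sorts.

The kit is arbitrary, and only the wiring is random. Sorts let us require, as in Example 2, that every variable have exactly one prior and one mechanism. They also describe layered acyclic networks with noisy evidence, and networks with a prescribed community structure.

The *label* of an arc consists of its cpd, its weights, and the ordered sorts of its source and target ports. An *isomorphism* matches arcs with arcs and variables with variables, preserving labels and preserving which variable each port is attached to. Two arcs are adjacent if they share a variable, which defines a distance between arcs.

**Definition 2.3.** Fix a wiring, an arc $a$, and $j\ge0$. A variable is *inner* if it is attached to an arc at distance less than $j$ from $a$. A port is inner if it is attached to an inner variable. The *ball* $B_j(a)$ consists of the arcs within distance $j$ of $a$, the inner variables, and the attachments of the inner ports, with $a$ as root. The remaining ports of these arcs form the *boundary* $\partial_j(a)$.

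The *type* of a ball is its rooted isomorphism class. A *radius-$r$ rule* $\varphi$ is a function of the type of $B_r(a)$. We write $\varphi_a$ for its value at $a$. □

Every port in $\partial_j(a)$ belongs to an arc at distance exactly $j$ from $a$. The boundaries for different $j$ are therefore disjoint.

## 3 Semantics

### 3.1 PDGs As Revised Cpds

For $\gamma\ge0$, the score of a joint distribution $\mu$ is

$$
[\![\mathcal M]\!]_\gamma(\mu)=\sum_a\beta_a\,\mathbb E_{s\sim\mu(S_a)}D\big(\mu(T_a\mid s)\,\|\,p_a(s)\big)+\gamma\Big(\sum_a\alpha_a\mathrm H_\mu(T_a\mid S_a)-\mathrm H(\mu)\Big).
$$

Logarithms are natural. Let $\operatorname{gap}(\mu)$ be the amount by which this exceeds its minimum, and call $\mu$ *optimal* if its gap is zero. The distinguished distribution $[\![\mathcal M]\!]^*$, obtained by letting $\gamma\to0$, is optimal for $\gamma=0$ (Richardson and Halpern 2021, Proposition 3.4).

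For optimal $\mu$, the cpd $\mu(T_a\mid S_a)$ is what the belief $p_a$ becomes once all conflicts are resolved. These revised cpds are what we want to approximate. If every variable has a prior, they include all single-variable marginals. We measure the error of a family of cpds $\rho=(\rho_a)$ by

$$
\operatorname{Err}(\mu,\rho)=\sum_a\mathbb E_{s\sim\mu(S_a)}\big\|\mu(T_a\mid s)-\rho_a(s)\big\|^2 ,
$$

and write $\operatorname{Err}_0$ for the part of the sum coming from unconditional arcs. Norms of vectors and tables are Euclidean.

Let $\mu_a$ be the joint distribution of $(S_a,T_a)$, and put $\lambda_a=\beta_a-\gamma\alpha_a$. For a nonnegative table $w(s,t)$ with row sums $w(s)$, define

$$
J_a(w)=\sum_{s,t}w(s,t)\log\frac{w(s,t)}{w(s)\,p_a(t\mid s)} .
$$

Since $\mathrm H_\mu(T_a\mid S_a)=\mathbb E_\mu\log(1/p_a)-J_a(\mu_a)$, we have

$$
[\![\mathcal M]\!]_\gamma(\mu)=\sum_a\Big[\lambda_aJ_a(\mu_a)+\gamma\alpha_a\,\mathbb E_\mu\log\frac1{p_a(T_a\mid S_a)}\Big]-\gamma\mathrm H(\mu). \tag{1}
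$$

This is a form of Proposition 4.6 of Richardson and Halpern (2021), and $\lambda_a$ is the strength of their local regularization. When every $\lambda_a$ is zero, (1) is a multiple of the free energy of a weighted factor graph.

**Definition 3.1.** Let $0<\kappa\le1\le L$. A PDG or kit is *$(\kappa,L)$-regularized at $\gamma$* if every arc has $\beta_a\le1$, $\lambda_a\ge\kappa$, and all entries of $p_a$ at least $e^{-L}$. □

The condition $\beta_a\le1$ only fixes the scale. We place no restriction on how large $L$ or how small $\kappa$ is. At $\gamma=0$, the condition on the weights says only that the confidences are comparable. For an unweighted PDG, it holds at every $\gamma<1$.

### 3.2 PDGs As Stable Models

A conditional probability is poorly controlled when the conditioning event is unlikely. To avoid this, we pad each marginal with a little of the original cpd.

Fix $\eta\in(0,1]$. The *padded score* $F^\eta$ is (1) with $J_a(\mu_a+\eta p_a)$ in place of $J_a(\mu_a)$. The *padded cpds* of $\mu$ are

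$$
\rho^\mu_a(t\mid s)=\frac{\mu_a(s,t)+\eta\,p_a(t\mid s)}{\mu_a(s)+\eta}.
$$

Put $\delta_\eta=Q\eta\,(1+\log(1+1/\eta))$. Padding is only a device for the proof; the main theorem concerns the original score.

**Proposition 3.1.** *Let $\mathcal M$ be $(\kappa,L)$-regularized at $\gamma$. All minimizers of $F^\eta$ have the same padded cpds $\rho=(\rho_a)$, and the following hold.*

*(a) For every $\mu$, we have $\operatorname{Err}(\mu,\rho)\le(2\operatorname{gap}(\mu)+4\delta_\eta N)/\kappa$.*

*(b) Let $\mathcal M'$ be another such PDG on the same variables, obtained by replacing $h$ arcs with $h$ others, and let $\rho'$ be its family of padded cpds. The sum of $\|\rho_a-\rho_a'\|^2$ over the retained arcs is at most $hL/(\kappa\eta)$. The sum over the retained unconditional arcs is at most $hL/\kappa$.*

The bounds in (b) do not depend on the size or shape of the PDG. But they do not say where an edit is felt, and they leave open that many distant edits together decide the answer at an arc.

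### 3.3 PDGs As Local Rules

For a random wiring, this possibility can be excluded in considerable generality.

Suppose that $f$ assigns a vector $f_a(\pi)\in[0,1]^d$ to each arc in each wiring. Call $f$ *invariant* if $f_a(\pi)$ depends only on the isomorphism class of $\mathcal M_\pi$ rooted at $a$. Call it *$K$-stable* if

$$
\sum_a\|f_a(\pi)-f_a(\pi')\|^2\le K\ell
$$

whenever $\pi'$ is obtained from $\pi$ by $\ell$ switches. Nothing is assumed about how $f$ is computed.

**Theorem 3.2 (stability implies locality).** *For all $k,\Delta,\Lambda,d,r$ and $K>0$ there are $c>0$ and $m_0$ with the following property. Take a kit of degree at most $\Delta$, with at most $k$ ports per arc, at most $\Lambda$ distinct labels, and $m\ge m_0$ ports. If $f$ is invariant and $K$-stable, then there is a radius-$r$ rule $\varphi$ such that a random wiring satisfies*

$$
\sum_a\|f_a(\pi)-\varphi_a\|^2\le\frac{9Km}{r+1}
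$$

*with probability at least $1-e^{-cm}$.*

The idea is as follows. Suppose that two arcs have disjoint balls of the same type. Switching each boundary port of one ball with the corresponding port of the other makes the two arcs trade places. A boundary may have exponentially many ports, but the switches commute and preserve the distribution of the wiring, so their effects add in squares. The discrepancy between the two arcs is therefore controlled by the total influence of one boundary layer. Stability bounds the sum of these influences over all layers, so one of the first $r+1$ layers has little influence.

The order $K/r$ cannot be improved. Wire arcs with one source and one target into directed cycles, and give half of the arcs one label and half another, coded as $0$ and $1$. Let $f_a$ be the code $r+1$ steps ahead of $a$, divided by $\sqrt{r+1}$. This is $2$-stable, and every radius-$r$ rule has expected error at least $(1-o(1))N/(4(r+1))$.

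Combining Theorem 3.2 with Proposition 3.1 gives our main result.

**Theorem 3.3.** *For all $\kappa,L,k,q$ there is a constant $C$ such that, for all $\Delta$ and $r\ge2$, there are $c>0$ and $N_0$ with the following property. Take $\gamma\ge0$ and a kit of degree at most $\Delta$, with $N\ge N_0$ arcs, that is $(\kappa,L)$-regularized at $\gamma$. Then there is a cpd-valued radius-$r$ rule $\varphi$ such that, with probability at least $1-e^{-cN}$ over the wiring, every distribution $\mu$ satisfies*

$$
\operatorname{Err}(\mu,\varphi)\le C\sqrt{\frac{\log r}{r}}\;N+\frac{8}{\kappa}\operatorname{gap}(\mu),
$$

$$
\operatorname{Err}_0(\mu,\varphi)\le\frac{108\,kL}{\kappa\,r}\,N+\frac{8}{\kappa}\operatorname{gap}(\mu).
$$

*The rule rounds the labels in the ball to a fixed grid and consults a table whose size is bounded independently of $N$.*

The gap terms vanish for optimal $\mu$, and in particular for $[\![\mathcal M_\pi]\!]^*$ when $\gamma=0$. The radius needed for a given accuracy depends on neither the degree nor the amount of inconsistency. Given the table, all $N$ answers take linear time.

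The gap terms also allow for tampering. Suppose that an adversary sees the wiring and replaces $h$ arcs by other $(\kappa,L)$-regularized arcs. A distribution optimal for the result has gap at most $2hL$ in the original PDG. On the retained arcs, the error bounds for the original answers therefore grow by only $16hL/\kappa$.

The table depends on the kit, including its size. At the cost of a constant factor in the error, it can be read off from the padded cpds of one sample wiring (Remark A.2). We do not know how to find it in polynomial time.

## 4 Relationships to Other Models and Methods

### 4.1 Factor Graphs

An unweighted PDG at $\gamma=1$ specifies the normalized product of its cpds (Richardson and Halpern 2021, Theorem 4.3). For positive cpds, Theorem 3.3 covers every $\gamma<1$. We now show that it stops exactly there.

The kit of Example 1 has $n$ variables with values $\pm1$ and twelve sockets each, all of one sort. It has $N=6n$ unconditional arcs, with $\alpha_a=\beta_a=1$ and

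$$
p_a(x,y)=(1+.9\,\xi_a\,xy)/4 .
$$

Choose the signs $\xi_a$ independently and uniformly, and choose a random wiring. Let $X_a,Y_a$ be the targets of $a$. For optimal $\mu$, put $f_a=\mathbb E_\mu[\xi_aX_aY_a]$, and let $\bar f$ be the average of the $f_a$. Let $e^*$ be the maximum of $N^{-1}\sum_a\xi_aX_aY_a$ over all settings of the variables. The relation reported by study $a$ has revised probability $(1+f_a)/2$.

**Theorem 4.1.** *In this ensemble, $\bar f\le e^*\le1/2$ with probability $1-o(1)$ as $n\to\infty$. Moreover:*

*(a) For fixed $\gamma\in[0,1)$, we have $N^{-1}\sum_a(f_a-\bar f)^2\to0$ in probability. If $\gamma=0$, then also $e^*-\bar f\to0$ in probability.*

*(b) For $\gamma=1$, each arc has $f_a\ge.9$ with probability at least $1/2$. For fixed $r$, with probability at least $1/3-o(1)$, every radius-$r$ rule has $\operatorname{Err}(\mu,\varphi)\ge N/200$.*

Part (b) holds even if the rule is chosen after seeing the wiring. Averaging over the signs gives fixed kits for which it holds with probability at least $1/4$. Part (a) shows that the table can contain global information: at $\gamma=0$ it records the ground-state energy of a spin glass.

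### 4.2 Worst-Case Inference

The task in Theorem 3.3 is hard when the wiring is arbitrary.

**Proposition 4.2.** *There are $\epsilon>0$ and a positive distribution $p$ on pairs of ternary values for which the following is NP-hard. Given an unweighted PDG whose arcs are all unconditional with cpd $p$, and whose variables each lie in five arcs, find $\rho$ with $\operatorname{Err}([\![\mathcal M]\!]^*,\rho)\le\epsilon N$.*

Small separators are an alternative to randomness. In that case Proposition 3.1 already gives an algorithm, and no table is needed.

**Proposition 4.3.** *Fix $\kappa,L,k,q,\Delta,\gamma$ and $\epsilon>0$. Suppose that a PDG is $(\kappa,L)$-regularized at $\gamma$, that each variable lies in at most $\Delta$ arcs, and that the incidence graph of variables and arcs is planar. In $O(N\log N)$ arithmetic operations one can find $\rho$ with $\operatorname{Err}(\mu,\rho)\le\epsilon N$ for every optimal $\mu$.*

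Jung and Shah (2007) use such decompositions to approximate log-partition functions and modes of Markov random fields. For PDGs, stability converts an approximately optimal score into approximately correct cpds.

### 4.3 Stability and Local Algorithms

The closest work on PDGs is that of Richardson, Halpern, and De Sa (2023). Their algorithm gives high accuracy for individual queries but needs bounded treewidth. Their Proposition 3, that all minimizers at $\gamma=0$ have the same cpds along the arcs, is a qualitative precursor of Proposition 3.1. Richardson et al. (2026) study procedures that resolve inconsistency in one part of a PDG at a time. Example 1 shows that our rule differs from solving a neighborhood on its own.

That strong convexity yields stability is well known (Bousquet and Elisseeff 2002). Wainwright (2006) uses it for convex relaxations of graphical models. In our setting there is no relaxation of the set of joint distributions.

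Locality results for factor graphs usually rely on correlation decay (Weitz 2006) or on monotonicity (Dembo and Montanari 2010). For general models on random regular graphs, Coja-Oghlan and Perkins (2019) decompose the distribution into states described by belief propagation. This does not make the marginals local, as Theorem 4.1(b) illustrates. The objective method (Aldous and Steele 2004) gives local descriptions of particular optimization problems, including convex load balancing (Anantharam and Salez 2016). The constraints in load balancing are local. Here the marginals must extend to a joint distribution, which is a global constraint.

Finally, it is known that local algorithms are stable (Varma and Yoshida 2021), and many lower bounds for random optimization problems exploit this (Gamarnik 2021). Theorem 3.2 is a converse for random wirings. The nearest result that we know in this direction is due to Montanari and Wein (2022), who use symmetry to reduce low-degree estimators to message passing in a dense matrix model.

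## 5 Discussion

For regularized PDGs, the modularity of the syntax has a counterpart in the semantics.

- In any such PDG, a few edits have a bounded total effect on the padded cpds.
- In a large, randomly wired one of bounded degree, most revised cpds are nearly determined by their neighborhoods, however strong the interactions are.
- This locality can fail for the factor graph with the same cpds.

The guarantees are averages over arcs. They do not cover every individual arc, events that no arc describes, or cpds with zero entries. The rule also does not produce samples from an optimal distribution.

The main question left open is whether the tables can be chosen to converge as a kit grows with fixed proportions. If so, a single linear-time algorithm would achieve a given accuracy at all sizes. In Example 1 this asks for the limit of a ground-state energy. Interpolation establishes such limits for particular models (Bayati, Gamarnik, and Tetali 2013), but we do not know how to obtain them for general kits.

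## A Proofs

### A.1 Stability of the Padded Cpds

For distributions $u$ and $v$, Pinsker's inequality gives $D(u\|v)\ge\frac12\|u-v\|_1^2\ge\|u-v\|^2$. The second inequality holds because the entries of $u-v$ sum to zero. We also have $\|u-v\|^2\le2$.

**Proof of Proposition 3.1.** We first show that $F^\eta$ grows quadratically in the padded cpds. At a positive table $w$, the gradient of $J_a$ has entries $\log(w(t\mid s)/p_a(t\mid s))$. Hence, for positive $w$ and $w'$,

$$
J_a(w')-J_a(w)-\nabla J_a(w)\cdot(w'-w)=\sum_sw'(s)\,D\big(w'(\cdot\mid s)\,\|\,w(\cdot\mid s)\big).
$$

Write $F^\eta=G+R$, where $G(\mu)=\sum_a\lambda_aJ_a(\mu_a+\eta p_a)$. The function $G$ is smooth on the whole simplex, and $R$ is convex. Let $\nu$ minimize $F^\eta$. Comparing $\nu$ with $\nu+\theta(\mu-\nu)$, using the convexity of $R$, and letting $\theta\downarrow0$ gives

$$
\nabla G(\nu)\cdot(\mu-\nu)+R(\mu)-R(\nu)\ge0 .
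$$

Together with Pinsker's inequality, the last two displays imply that

$$
F^\eta(\mu)-F^\eta(\nu)\ge\kappa\sum_a\sum_s(\mu_a(s)+\eta)\,\|\rho^\mu_a(s)-\rho^\nu_a(s)\|^2 . \tag{2}
$$

In particular, $\rho=\rho^\nu$ does not depend on the choice of minimizer.

Next we compare the two scores. Fix $a$ and $s$ with $x=\mu_a(s)>0$. Abbreviate $u=\mu(T_a\mid s)$, $p=p_a(s)$, and $v=\rho^\mu_a(s)=(xu+\eta p)/(x+\eta)$. Expanding the logarithms shows that

$$
xD(u\|p)-(x+\eta)D(v\|p)=xD(u\|v)+\eta D(p\|v).
$$

Since $v\ge xu/(x+\eta)$ and $v\ge\eta p/(x+\eta)$,

$$
xD(u\|v)\le x\log(1+\eta/x)\le\eta,\qquad D(p\|v)\le\log(1+1/\eta). \tag{3}
$$

Rows with $x=0$ contribute zero to both $J_a(\mu_a)$ and $J_a(\mu_a+\eta p_a)$. Summing over the at most $Q$ rows gives

$$
0\le J_a(\mu_a)-J_a(\mu_a+\eta p_a)\le\delta_\eta . \tag{4}
$$

For (a), inequality (4) and $\lambda_a\le1$ bound the left side of (2) by $\operatorname{gap}(\mu)+\delta_\eta N$. By (3) and Pinsker's inequality, $\operatorname{Err}(\mu,\rho^\mu)\le Q\eta N\le\delta_\eta N$. Therefore

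$$
\operatorname{Err}(\mu,\rho)\le2\delta_\eta N+\frac2\kappa\big(\operatorname{gap}(\mu)+\delta_\eta N\big),
$$

which implies (a) because $\kappa\le1$.

For (b), note that $J_a\ge0$ and $J_a(\mu_a)\le L$. So each arc contributes a number in $[0,L]$ to (1), and by (4) the same is true of $F^\eta$. The padded scores of $\mathcal M$ and $\mathcal M'$ thus differ by at most $hL$ at every distribution. Let $\nu$ and $\nu'$ minimize them. Apply (2) to $\mathcal M$ at $\nu'$ and to $\mathcal M'$ at $\nu$, and add. Keeping only the retained arcs, we obtain

$$
\kappa\sum_{a\text{ retained}}\sum_s\big(\nu_a(s)+\nu'_a(s)+2\eta\big)\|\rho_a(s)-\rho'_a(s)\|^2\le2hL .
$$

The coefficient in parentheses is always at least $2\eta$, and is at least $2$ for an unconditional arc. □

### A.2 From Stability to Locality

We use the standard concentration inequality for random permutations (Maurey 1979).

**Fact A.1.** *If a real function $Z$ of the wiring changes by at most $b$ under a switch, then $\Pr(|Z-\mathbb EZ|\ge x)\le2\exp(-x^2/(2mb^2))$.*

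To see that sorts cause no difficulty, reveal the socket of one port at a time. The completions of any two possible outcomes at a step are matched by a single switch. The martingale increments are therefore at most $b$, and Azuma's inequality applies.

**Proof of Theorem 3.2.** Constants in $O(\cdot)$ may depend on $k,\Delta,\Lambda,d,r,K$. For radii at most $r$, there are $O(1)$ types, each ball has $O(1)$ arcs, and each arc lies in $O(1)$ balls. A switch changes $O(1)$ balls.

*Step 1: influences.* For an arc $a$ and a port $e$, define

$$
I(a,e)=\mathbb E_g\,\big\|f_a(\pi)-f_a(\pi\circ(e\;g))\big\|^2 ,
$$

where $g$ is uniform among the ports with the sort of $e$, and $(e\;e)$ is the identity. This is a function of $\pi$. By stability, for every wiring and every $e$,

$$
\sum_aI(a,e)\le K. \tag{5}
$$

Fix $j\le r$ and a type $\tau$ of radius $j$. Let $A_\tau$ be the set of arcs whose ball has that type, and let $N_\tau=|A_\tau|$. Let $\bar f_\tau$ be the average of $f_a$ over $A_\tau$, taken to be zero if $A_\tau$ is empty. Put

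$$
W_\tau=\sum_{a\in A_\tau}\|f_a-\bar f_\tau\|^2,\qquad Z_\tau=\sum_{a\in A_\tau}\ \sum_{e\in\partial_j(a)}I(a,e).
$$

Both are $O(m)$ for every wiring. In Steps 2–4 we prove that

$$
\mathbb EW_\tau\le5\,\mathbb EZ_\tau+O(m^{3/4}). \tag{6}
$$

Since $W_\tau\le dN_\tau$, we may assume that $\mathbb EN_\tau\ge m^{3/4}$. A port lies on $O(1)$ boundaries, so every sort occurring on the boundary of $\tau$ then has $\Omega(m^{3/4})$ ports.

*Step 2: exchanging two balls.* Let $\sigma$ and $\sigma'$ be specific balls of type $\tau$, with roots $a$ and $a'$ and no arc in common. By specific, we mean that their arcs, their variables, and the sockets of their inner ports are all named. Let $E$ be the event that $B_j(a)=\sigma$ and $B_j(a')=\sigma'$, and suppose that it has positive probability.

Every socket of an inner variable is occupied by an inner port. Thus $E$ is exactly the event that the inner ports of the two balls have their specified sockets. Call all other ports *free*. The boundary ports of both balls are free. Conditional on $E$, the free ports are wired uniformly to the remaining sockets.

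For free ports $e,g$ of the same sort, it follows that

$$
(U_{eg}h)(\pi)=h(\pi\circ(e\;g))
$$

defines an orthogonal involution on the space of functions $h:E\to\mathbb R^d$, with norm $\|h\|_E^2=\mathbb E[\|h\|^2\mid E]$.

Choose a rooted isomorphism from $\sigma$ to $\sigma'$, and write $e'$ for the image of a boundary port $e$. Let $\pi^*$ result from $\pi\in E$ by performing all the switches $(e\;e')$.

We claim that $\mathcal M_{\pi^*}$ rooted at $a$ is isomorphic to $\mathcal M_\pi$ rooted at $a'$. Exchange the arcs and inner variables of $\sigma$ with their images in $\sigma'$, and fix everything else. This respects the attachments of inner ports, by the choice of isomorphism. A boundary port $e$ is attached in $\pi^*$ to the variable to which $e'$ is attached in $\pi$. That variable is inner in neither ball, so it is fixed. The same holds with $e$ and $e'$ interchanged, and all remaining ports are unaffected. This proves the claim.

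By invariance, $f_{a'}=\big(\prod_eU_{ee'}\big)f_a$ on $E$. The operators $U_{ee'}$ commute, since they involve disjoint pairs of ports. They therefore have a common orthonormal eigenbasis, with eigenvalues $\varepsilon_e=\pm1$. Since $(1-\prod_e\varepsilon_e)^2\le\sum_e(1-\varepsilon_e)^2$, we get

$$
\|f_a-f_{a'}\|_E^2\le\sum_{e\in\partial_j(a)}\|f_a-U_{ee'}f_a\|_E^2 . \tag{7}
$$

This is Enflo's (1969) inequality for the cube generated by the switches.

*Step 3: passing through a random port.* The influence $I(a,e)$ uses a uniform partner for $e$, whereas (7) uses the particular partner $e'$. Let $g$ be any free port of the same sort. If $g\notin\{e,e'\}$, then $(e\;e')=(e\;g)(e'\;g)(e\;g)$. Because the operators are isometries,

$$
\|f_a-U_{ee'}f_a\|_E\le2\|f_a-U_{eg}f_a\|_E+\|f_a-U_{e'g}f_a\|_E .
$$

This holds trivially for $g\in\{e,e'\}$ as well. Square both sides, use $(2x+y)^2\le5(x^2+y^2)$, and average over the free $g$. Only $O(1)$ ports are not free, so for large $m$ at least half the ports of this sort are free. Substituting in (7) gives

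$$
\mathbb E\big[\|f_a-f_{a'}\|^2\mid E\big]\le10\;\mathbb E\Big[\sum_{e\in\partial_j(a)}I(a,e)+\sum_{e'\in\partial_j(a')}I(a,e')\;\Big|\;E\Big]. \tag{8}
$$

*Step 4: summing over pairs.* Multiply (8) by $\Pr(E)$ and sum over all ordered pairs $\sigma,\sigma'$ as above. On the left, we use the identity

$$
\sum_{a,a'\in A_\tau}\|f_a-f_{a'}\|^2=2N_\tau W_\tau ,
$$

in which pairs with overlapping balls contribute only $O(m)$. On the right, the first sum contributes at most $10\,\mathbb E[N_\tau Z_\tau]$. For the second, fix $a'$ and $e'$ and sum over $a$ using (5). There are $O(m)$ choices of $(a',e')$, so the contribution is $O(m)$. Hence

$$
\mathbb E[N_\tau W_\tau]\le5\,\mathbb E[N_\tau Z_\tau]+O(m).
$$

By Fact A.1, $\mathbb E|N_\tau-\mathbb EN_\tau|=O(\sqrt m)$. We can thus replace $N_\tau$ by $\mathbb EN_\tau$ on both sides at a cost of $O(m^{3/2})$. Dividing by $\mathbb EN_\tau\ge m^{3/4}$ proves (6).

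*Step 5: summing over layers.* Let $W^{(j)}$ be the sum of $W_\tau$ over the types of radius $j$. Increasing $j$ refines the partition of the arcs, so $W^{(j)}$ is nonincreasing in $j$. For each arc, the boundaries at different radii are disjoint. By (5), the sum of $Z_\tau$ over all types of all radii $0,\dots,r$ is therefore at most $Km$. Now (6) gives

$$
(r+1)\,\mathbb EW^{(r)}\le5Km+O(m^{3/4}). \tag{9}
$$

*Step 6: one rule for almost all wirings.* So far the averages $\bar f_\tau$ depend on the wiring. Put $b=\sqrt{K/(r+1)}$, and for a rule $\varphi$ let

$$
\mathrm{err}(\pi,\varphi)=\Big(\sum_a\|f_a(\pi)-\varphi_a\|^2\Big)^{1/2}.
$$

By (9) and Markov's inequality, $W^{(r)}\le6b^2m$ with probability at least $1/7$ when $m$ is large. Fix a finite grid in $[0,1]^d$ that comes within $b/10$ of every point. Rounding the averages to the grid gives, on this event, a rule with

$$
\mathrm{err}(\pi,\varphi)\le(\sqrt6+0.1)\,b\sqrt m\le2.6\,b\sqrt m .
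$$

There are $O(1)$ grid-valued rules. So a single one of them satisfies this inequality on a set $\Omega$ of wirings whose probability is at least a positive constant.

Let $\ell(\pi)$ be the least number of switches taking $\pi$ into $\Omega$. It changes by at most one under a switch, and it vanishes with constant probability. Fact A.1 first gives $\mathbb E\ell=O(\sqrt m)$. It then gives $\Pr(\ell>\theta m)\le2e^{-\theta^2m/8}$ for each fixed $\theta>0$ and large $m$.

Performing at most $\theta m$ switches moves the vector $(f_a)$ by at most $\sqrt{K\theta m}$, by stability. It changes $O(\theta m)$ balls, and so moves $(\varphi_a)$ by $O(\sqrt{\theta m})$. Choose $\theta$ so that these amounts sum to at most $0.4\,b\sqrt m$. Then $\mathrm{err}(\pi,\varphi)\le3b\sqrt m$ whenever $\ell(\pi)\le\theta m$, which proves the theorem. □

**Remark A.2.** Let $\hat\varphi$ be the rule given by the averages $\bar f_\tau$ in one random wiring $\pi$, and let $\pi'$ be an independent wiring. By Jensen's inequality,

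$$
\sum_\tau N_\tau(\pi)\|\hat\varphi(\tau)-\varphi(\tau)\|^2\le\mathrm{err}(\pi,\varphi)^2 .
$$

By Fact A.1, $N_\tau(\pi')=N_\tau(\pi)+o(m)$ with high probability. The triangle inequality then gives $\mathrm{err}(\pi',\hat\varphi)^2\le36Km/(r+1)+o(m)$ with high probability.

### A.3 Locality of PDG Semantics

**Proof of Theorem 3.3.** We first reduce to boundedly many labels. Fix $\theta>0$. The contribution of arc $a$ to (1) equals

$$
\beta_a\,\mathbb E_\mu\log(1/p_a)-\lambda_a\mathrm H_\mu(T_a\mid S_a).
$$

The parameters $(\beta_a,\lambda_a,\log p_a)$ lie in a bounded set, on which this expression is Lipschitz, uniformly in $\mu$. Partition that set by a fine grid. Group together the arcs that have the same port sorts and whose parameters lie in the same cell. Give all arcs in a group the label of one of its members.

The rounded kit is still $(\kappa,L)$-regularized, and its number of labels is bounded independently of $N$. If the grid is fine enough, every score changes by at most $\theta N$ in every wiring. Every gap then grows by at most $2\theta N$.

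Fix $\eta$, and let $f_a(\pi)$ be the padded cpd $\rho_a$ that Proposition 3.1 assigns in the rounded PDG. Append zeros to regard it as a vector in $[0,1]^Q$. Since the family $\rho$ is unique, $f$ is invariant. A sequence of $\ell$ switches alters at most $2\ell$ arcs, and each altered arc contributes at most $2Q$ to the squared distance. By Proposition 3.1(b), $f$ is $K$-stable with

$$
K=\frac{2L}{\kappa\eta}+4Q .
$$

Take the rule given by Theorem 3.2, and project each of its values onto the convex set of cpds of the appropriate shape. This cannot increase the error. Using Proposition 3.1(a) and $m\le kN$, with exponentially high probability we have, for all $\mu$,

$$
\begin{aligned}
\operatorname{Err}(\mu,\varphi)&\le2\operatorname{Err}(\mu,\rho)+2\sum_a\|\rho_a-\varphi_a\|^2\\
&\le\frac4\kappa\operatorname{gap}(\mu)+\Big(\frac{8(\theta+\delta_\eta)}{\kappa}+\frac{18kK}{r+1}\Big)N .
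\end{aligned}\tag{10}
$$

With $\theta=\eta=(r\log r)^{-1/2}$, the coefficient of $N$ is $O(\sqrt{\log r/r})$. The implied constant depends only on $\kappa,L,k,q$.

For unconditional arcs, repeat the argument with $f_a$ set to zero on all other arcs. The second bound in Proposition 3.1(b) shows that this $f$ is stable with constant $2L/\kappa+4\le6L/\kappa$, whatever $\eta$ is. So (10) holds for $\operatorname{Err}_0$ with $K=6L/\kappa$. Choose $\theta$ and $\eta$ so small that

$$
8(\theta+\delta_\eta)\le\frac{108\,kL}{r(r+1)} .
$$

The coefficient of $N$ is then at most $108kL/(\kappa r)$.

Use the second rule on unconditional arcs and the first rule elsewhere. Adding the two bounds, and enlarging $C$, gives both inequalities of the theorem. Each rule is a table indexed by boundedly many rounded types. □

### A.4 Factor Graphs and Worst-Case Wirings

The next proof uses two standard devices from the theory of spin glasses, gauge symmetry and the removal of one factor (Mézard and Montanari 2009).

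**Proof of Theorem 4.1.** The numbers $f_a$ are well defined. For $\gamma<1$, each $J_a$ is strictly convex on distributions, so all optimal $\mu$ have the same arc marginals. For $\gamma=1$, the unique optimum is proportional to $\prod_ap_a$.

Fix the wiring and a setting of the variables. By Hoeffding's inequality, $N^{-1}\sum_a\xi_aX_aY_a>1/2$ with probability at most $e^{-N/8}=e^{-3n/4}$. A union bound over the $2^n$ settings gives $e^*\le1/2$ with high probability. The inequality $\bar f\le e^*$ always holds.

Let $W^{(r)}$ be the sum of squared deviations of the $f_a$ from their averages within radius-$r$ types. We claim that, for fixed $r$ and $\gamma\le1$,

$$
\sum_a(f_a-\bar f)^2=W^{(r)}+o(N)\quad\text{in probability}. \tag{11}
$$

Given an instance, choose independent uniform signs $g_X$ for the variables, and replace $\xi_a$ by $\xi_ag_{X_a}g_{Y_a}$. Also exchange the two ports of each arc independently with probability $1/2$. These operations preserve the distribution of the instance. They also preserve every $f_a$, since the first only renames values and each $p_a$ is symmetric.

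Call $a$ tree-like if the arcs within distance $r$ of it, with all their variables, form a tree. The expected number of other arcs is $O(1)$, because exploring a ball reveals $O(1)$ attachments, each closing a cycle with probability $O(1/N)$.

Condition on the original instance. After the operations, the signs and port orders in a tree are independent and uniform, so all tree-like arcs have the same distribution of types. Arcs at distance greater than $2r+1$ have independent types. For each $\tau$, the sum $\sum_{a\in A_\tau}(f_a-\bar f)$ therefore has variance $O(N)$. Since $\sum_a(f_a-\bar f)=0$, its mean is at most a constant times the number of arcs that are not tree-like, in absolute value. So the sum is $o(N)$ in probability. This proves (11), because

$$
\sum_a(f_a-\bar f)^2-W^{(r)}=\sum_\tau N_\tau(\bar f_\tau-\bar f)^2\le2\sum_\tau\Big|\sum_{a\in A_\tau}(f_a-\bar f)\Big| .
$$

A rule $\varphi$ predicts $f_a$ by $\sum_{x,y}\xi_axy\,\varphi_a(x,y)$, which is a function of the type. By the Cauchy–Schwarz inequality, this prediction is off by at most $2\|\mu_a-\varphi_a\|$. Thus every radius-$r$ rule satisfies

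$$
W^{(r)}\le4\operatorname{Err}(\mu,\varphi). \tag{12}
$$

*Part (a).* For every choice of signs, Theorem 3.3 applies with $\kappa=1-\gamma$ and $L=\log40$. By (11) and (12), $\sum_a(f_a-\bar f)^2\le O(N/r)+o(N)$ with high probability. Since $r$ is arbitrary, the first assertion follows.

Now let $\gamma=0$. Averaging an optimal $\mu$ with its image under negation of all variables, we may assume that it is symmetric. The score of a symmetric distribution is $\sum_a\psi(f_a)$, where $\psi(x)$ is the relative entropy of a coin of bias $(1+x)/2$ with respect to one of bias $.95$. This function is convex and continuous on $[-1,1]$, smooth in the interior, and strictly decreasing up to $.9$.

By the first assertion, the optimal score is $N\psi(\bar f)+o(N)$. The uniform distribution has score $N\psi(0)+o(N)$, so $-o(1)\le\bar f\le1/2$.

Take a setting that attains $e^*$, and let $z_a\in\{\pm1\}$ be its value of $\xi_aX_aY_a$. Mix $\mu$, with a small fixed weight $\theta$, with the uniform distribution on this setting and its negation. Optimality of $\mu$ and uniform continuity of $\psi$ give

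$$
\frac1N\sum_a\psi\big(\bar f+\theta(z_a-\bar f)\big)\ge\psi(\bar f)-o(1).
$$

By Taylor's theorem, $\theta\,\psi'(\bar f)(e^*-\bar f)+O(\theta^2)\ge-o(1)$. Since $\psi'(\bar f)\le\psi'(1/2)<0$, we get $e^*-\bar f\le O(\theta)+o(1)$. As $\theta$ is arbitrary, the second assertion follows.

*Part (b).* Let $c_a$ be the expectation of $X_aY_a$ in the factor graph with factor $a$ removed. It is independent of $\xi_a$, and restoring the factor gives

$$
f_a=\frac{.9+\xi_ac_a}{1+.9\,\xi_ac_a}.
$$

This is at least $.9$ whenever $\xi_ac_a\ge0$, which has probability at least $1/2$. The expected fraction of arcs with $f_a\ge.9$ is thus at least $1/2$, so that fraction is at least $1/4$ with probability at least $1/3$.

When this happens and $\bar f\le1/2$, we have $\sum_a(f_a-\bar f)^2\ge(.4)^2N/4=N/25$. By (11) and (12), with probability at least $1/3-o(1)$ every rule has $\operatorname{Err}(\mu,\varphi)\ge N/100-o(N)\ge N/200$. □

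**Proof of Proposition 4.2.** There is a rational $\theta\in(0,1/2)$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $2\theta$ fraction of the edges monochromatic (Petrank 1994; Feige et al. 2002).

Let $p$ spread mass $\theta$ evenly over the three equal pairs and mass $1-\theta$ evenly over the six unequal pairs. Given a graph, take a ternary variable for each vertex and an unconditional arc with cpd $p$ for each edge.

Suppose that the graph has a proper coloring. With probability $1-\theta$, apply a uniform permutation to its colors, and with probability $\theta$, use a uniform constant coloring. This distribution matches every cpd. Hence so does $[\![\mathcal M]\!]^*$, and each edge is monochromatic with probability $\theta$. In the other case, the average of this probability over the edges is at least $2\theta$ under every distribution.

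By the Cauchy–Schwarz inequality, cpds with error at most $\epsilon N$ determine the average to within $\sqrt{3\epsilon}$. Any $\epsilon<\theta^2/12$ therefore distinguishes the two cases. □

**Proof of Proposition 4.3.** Lipton and Tarjan (1980) show that in a planar graph with $v$ vertices, one can find in time $O(v\log v)$ a set of $O(v/\sqrt t)$ vertices whose removal leaves components of size at most $t$. Apply this to the incidence graph, ignoring variables that lie in no arc. Delete every selected arc and every arc attached to a selected variable. For any fixed $\theta>0$, a suitable constant $t$ deletes at most $\theta N$ arcs and leaves a PDG $\mathcal M^-$ with components of bounded size.

Each deleted arc contributed a number in $[0,L]$ to the score. A distribution $\mu$ that is optimal for $\mathcal M$ thus has gap at most $\theta LN$ in $\mathcal M^-$. Output the padded cpds of $\mathcal M^-$ on the retained arcs, and $p_a$ on the deleted ones. By Proposition 3.1(a), the error is at most

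$$
\big((2\theta L+4\delta_\eta)/\kappa+2\theta\big)N ,
$$

which is at most $\epsilon N/4$ for small enough constants $\theta$ and $\eta$.

By subadditivity of entropy, the padded score of $\mathcal M^-$ is minimized by a product of minimizers for its components. By (2), minimizing within each component to a sufficiently small constant accuracy gives the padded cpds with total squared error at most $\epsilon N/4$. This takes a bounded number of operations per component, for instance by searching a grid. The triangle inequality bounds the final error by $\epsilon N$. □
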